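# Optimal Differentially Private and Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) protects unknown minority groups by letting an adversary reweight the data. Differential privacy (DP) protects individuals by limiting the influence of each record. The two goals conflict, since the adversary may put much of its weight on a few records. The cost of this conflict has been studied for the conditional value at risk, where the weights are bounded. To our knowledge, it was unknown even for $\chi^2$ and Kullback–Leibler balls. We determine it for convex Lipschitz losses and *every law-invariant uncertainty set*. Let $\varphi(p)$ be the largest weight that the adversary can give to a subpopulation of mass $p$. With $n$ records in dimension $d$, the minimax excess empirical robust risk under $(\epsilon,\delta)$-DP is
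$$\Theta\left(\varphi\left(\frac{\min\{d,\sqrt{d\ln(1/\delta)}\}}{\epsilon n}\right)\right),$$
with universal constants, for all $\epsilon\le1$ and $0\le\delta\le n^{-2}$. We also determine the minimax population risk, up to a polylogarithmic factor in the sample size. Our main algorithm is a noisy descent-ascent method that reads *one record per iteration*. It has $2(n+1)$ auxiliary variables, but Brownian noise makes them only as expensive to privatize as $O(\ln n)$ model parameters.

## 1 Introduction

A model with small average loss can still serve a minority badly. When group membership is not recorded, a standard remedy is to minimize the worst-case loss over a family of reweightings of the data (Hashimoto et al., 2018; Duchi & Namkoong, 2021). The same applications often call for differential privacy (Dwork et al., 2006). Robust training pays the most attention to rare records, whose influence privacy must hide. *How much robust risk must a private learner give up?*

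For the average loss, the optimal excess empirical risk is of order $\min\{d,\sqrt{d\ln(1/\delta)}\}/(\epsilon n)$ (Bassily et al., 2014; Steinke & Ullman, 2016). Two difficulties prevent a direct extension. The robust risk is not an average over records, so changing one record can change the weights of all the others. In addition, the weights allowed by a $\chi^2$ or Kullback–Leibler (KL) ball have no upper bound independent of $n$. Table 1 summarizes the closest work, and Appendix A gives more detail.

**Our Contributions:** We start from an idea that Lowy, Gupta & Razaviyayn (2023) used for private fair classification. They write a non-decomposable objective as a min-max problem over an *average* of per-record functions, confine the auxiliary variable to a bounded set, and add noise to both players' stochastic gradients. We construct such a formulation for every law-invariant robust risk and obtain:

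1. *The minimax excess empirical risk, up to universal constants*, for every such risk and every dimension, under pure and approximate DP (Theorem 3.4).
2. *The minimax excess population risk*, up to a polylogarithmic factor in the sample size. Under approximate DP in high dimension, the privacy term is again tight up to constants (Theorem 3.5).

The main obstacle is that our auxiliary variables have dimension $n+1$. Isotropic noise would therefore put $d+n$ in place of $d$. We choose coordinates in which the private part of each auxiliary gradient is a *hinge function with one private kink, evaluated at public points*. A single Brownian path hides the kink, however many evaluation points there are.

| Work | Uncertainty set | Private | Guarantee |
|---|---|---|---|
| Levy et al. (2020) | CVaR, $\chi^2$ | no | excess risk |
| Zhou & Bassily (2024) | finitely many known groups | yes | excess risk |
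| Xu et al. (2026) | divergence-based | yes | stationarity, nonconvex losses |
| Mansouri (2026) | CVaR at level $\tau$ | yes | privacy cost scaling as $1/(\epsilon n\tau)$ |
| **This work** | **any law-invariant set** | **yes** | **matching upper and lower bounds** |

*Table 1: The closest results. CVaR is the conditional value at risk.*

## 2 Problem Setting and Preliminaries

Let $\Theta\subset\mathbb R^d$ be convex and compact, with diameter at most $1$. Let $\ell(\cdot,z):\Theta\to[0,1]$ be convex and $1$-Lipschitz for every record $z$. We write $\nabla\ell$ for a subgradient of norm at most $1$. For range $[0,B]$, Lipschitz constant $G$ and diameter $D$, our upper bounds are multiplied by $\max\{B,GD\}$.

**Definition 2.1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(Z)\in O)\le e^\epsilon\,\mathbb P(\mathcal A(Z')\in O)+\delta$ for every event $O$ and all data sets $Z,Z'$ that differ in one record.

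We assume throughout that $n\ge10$, $0<\epsilon\le1$ and $0\le\delta\le n^{-2}$. Set
$$L=\ln(1/\delta),\qquad d_\delta=\min\{d,\sqrt{dL}\},$$
so that $d_0=d$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

**Definition 2.2 (Robust Risk).** Let $\mathcal G$ be a nonempty family of continuous, concave, nondecreasing functions $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. The robust risk of $\theta$ under a distribution $Q$ is
$$R_Q(\theta)=\sup_{g\in\mathcal G}\int_0^1 g\big(\mathbb P_{z\sim Q}(\ell(\theta,z)>x)\big)\,dx. \tag{1}$$
For a data set $Z$, a subscript $Z$ refers to its empirical distribution.

This is Kusuoka's (2001) representation of law-invariant coherent risk measures. It covers the $f$-divergence risk
$$\sup\{\mathbb E_Q[q\,\ell(\theta,z)]:\ q\ge0,\ \mathbb E_Qq=1,\ \mathbb E_Qf(q)\le\rho\},$$
by taking $\mathcal G=\{g:\int_0^1f(g')\le\rho\}$. It also covers CVaR, spectral risks, and arbitrary suprema of these.

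**Definition 2.3 (Weight Profile).** Let $\varphi(p)=\sup_{g\in\mathcal G}g(p)$ for $p\in[0,1]$, and let $\varphi(p)=1$ for $p>1$.

Thus $\varphi(p)$ is the robust risk of a Bernoulli$(p)$ loss. The function $\varphi$ is nondecreasing. By concavity of each $g$, the ratio $\varphi(p)/p$ is nonincreasing, and $\varphi(p)\ge p$ on $[0,1]$. In particular, a constant factor in the argument changes $\varphi$ by at most that factor.

For a fixed family $\mathcal G$, the two minimax risks are
$$\mathcal E_{\rm emp}=\sup_{\Theta,\ell}\inf_{\mathcal A}\sup_Z\ \mathbb E\big[R_Z(\mathcal A(Z))-\min R_Z\big],$$
$$\mathcal E_{\rm pop}=\sup_{\Theta,\ell}\inf_{\mathcal A}\sup_P\ \mathbb E_{Z\sim P^n}\big[R_P(\mathcal A(Z))-\min R_P\big].$$
Here $\mathcal A$ ranges over $(\epsilon,\delta)$-DP algorithms that map $n$ records to a point of $\Theta$.

## 3 Private Robust ERM via a Min-Max Problem on Two Simplices

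Fix $p\in[1/n,1]$ and let $M=\varphi(p)/p$. We will cap the adversary's likelihood ratio at $M$.

Let $u_j=j/n$ for $j=0,\dots,n$, and let $\Delta$ be the probability simplex on $\{0,\dots,n\}$. A point $v\in\Delta$ encodes the thresholds
$$\eta_j(v)=\sum_{k\ge j}v_k,\qquad 1=\eta_0\ge\eta_1\ge\dots\ge\eta_n\ge0.$$
For $v,w\in\Delta$, define
$$\psi(\theta,v,w;z)=\sum_{j=0}^n w_j\Big[u_j\eta_j(v)+\big(\ell(\theta,z)-\eta_j(v)\big)_+\Big],\qquad F_Q=\mathbb E_{z\sim Q}\,\psi .$$
The function $\psi$ takes values in $[0,1]$. It is jointly convex in $(\theta,v)$ and linear in $w$.

**Theorem 3.1 (Min-Max Formulation).** There is a compact convex set $\mathcal W\subseteq\Delta$, depending only on $\mathcal G$, $p$ and $n$, such that
$$\Phi_Q(\theta):=\min_{v\in\Delta}\max_{w\in\mathcal W}F_Q(\theta,v,w)$$
satisfies $0\le R_Q(\theta)-M\Phi_Q(\theta)\le2\varphi(p)$ for all $Q$ and $\theta$.

The proof is in Appendix B. Since $Mp=\varphi(p)$, minimizing $\Phi_Q$ to accuracy $O(p)$ minimizes $R_Q$ to accuracy $O(\varphi(p))$.

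### 3.1 Descent-Ascent with Brownian Noise for Stochastic Private Robust ERM

Write $h_y(t)=(t-1+y)_+$ for $t,y\in[0,1]$, and let $\operatorname{Ent}$ denote Shannon entropy. Algorithm 1 accepts a subsample and a regularizer, which we need only for the population bound.

---

**Algorithm 1: Brownian Descent-Ascent**

**Input:** a data set $Z$ of size $m\in[10,n]$, $\delta>0$, $\theta_1\in\Theta$, $\kappa>0$ and $\lambda\ge0$.

Set $T=m^2$, $\sigma=16\sqrt L/\epsilon$, $\beta=\sqrt{\ln(n+1)}/(\sigma m)$ and $r(\theta)=\frac\lambda2\|\theta-\theta_1\|^2$.

**For** $t=1,\dots,T$:

1. Compute
$$w_t=\arg\max_{w\in\mathcal W}\Big\{\operatorname{Ent}(w)+\beta\sum_{s<t}\langle a_s,w\rangle\Big\},\qquad v_t=\arg\max_{v\in\Delta}\Big\{\operatorname{Ent}(v)-\beta\sum_{s<t}\langle b_s,v\rangle\Big\}.$$
Put $\eta_j=\eta_j(v_t)$ and $W_k=\sum_{j\le k}w_{t,j}$.
2. Draw one record $z$ uniformly from $Z$. Put $x=\ell(\theta_t,z)$ and $q=\sum_jw_{t,j}\mathbf 1\{x>\eta_j\}$.
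3. Independently draw $N\sim\mathcal N(0,I_d)$ and standard Brownian motions $B,B'$. For $0\le j,k\le n$, set
$$\begin{aligned}
G_t&=q\,\nabla\ell(\theta_t,z)+\sigma N,\\
a_{t,j}&=u_j\eta_j+h_x(1-\eta_j)+\sigma B(1-\eta_j),\\
b_{t,k}&=\textstyle\sum_{j\le k}w_{t,j}u_j-h_q(W_k)-\sigma B'(W_k).
\end{aligned}$$
4. Set $\theta_{t+1}=\arg\min_{\theta\in\Theta}\big\{\langle G_t,\theta\rangle+r(\theta)+\frac{\kappa T}2\|\theta-\theta_t\|^2\big\}$.

**Return** $\hat\theta=\frac1T\sum_{t=1}^T\theta_t$.

---

The uncertainty set enters only through the entropy maximization over $\mathcal W$, which is a convex program that does not access the data. We first state the privacy guarantee, proved in Appendix C.

**Theorem 3.2.** Algorithm 1 is $(\epsilon,\delta)$-DP.

The convergence guarantee is proved in Appendix D.

**Theorem 3.3.** For every $Z$ and every $\theta\in\Theta$, the output of Algorithm 1 satisfies
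$$\mathbb E(\Phi_Z+r)(\hat\theta)-(\Phi_Z+r)(\theta)\le\frac\kappa2\|\theta-\theta_1\|^2+\frac{d\sigma^2}{\kappa m^2}+\frac{8\sigma\sqrt{\ln(n+1)}}m .$$

The last term is the entire cost of the auxiliary variables. When $d>L$, we have $d\ge\ln(n+1)$, so this cost is at most of the order of the cost of $\theta$. When $d\le L$, the exponential mechanism applied to $\Phi_Z$ is already optimal. The two methods together cover every dimension.

**Theorem 3.4 (Minimax Empirical Risk).** For every family $\mathcal G$,
$$\mathcal E_{\rm emp}\asymp\varphi\Big(\frac{d_\delta}{\epsilon n}\Big).$$

In words, privacy costs exactly the weight that the adversary can place on $d_\delta/\epsilon$ records. No other feature of the uncertainty set affects the rate.

For the population problem, define
$$\operatorname{stat}(m)=\sup_{1/m\le u\le1}\frac{\varphi(u)}{\sqrt{mu}}\quad\text{for } m\ge1,$$
and set $\operatorname{stat}(m)=1$ for $m<1$.

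**Theorem 3.5 (Minimax Population Risk).** Let $\bar d=\min\{d\ln^2n,\sqrt{(d+\ln^5n)L}\}$. For every family $\mathcal G$,
$$\operatorname{stat}(n)+\varphi\Big(\frac{d_\delta}{\epsilon n}\Big)\ \lesssim\ \mathcal E_{\rm pop}\ \lesssim\ \operatorname{stat}\Big(\frac n{\ln^7n}\Big)+\varphi\Big(\frac{\bar d}{\epsilon n}\Big).$$

We always have $\bar d\le d_\delta\ln^2n$. Hence the right side is at most the left side evaluated at sample size $n/\ln^7n$. It matters that the logarithms appear inside the arguments. For KL balls the risk itself decays only logarithmically, so a logarithmic factor outside would make the bound vacuous. When $d\ge\max\{L,\ln^5n\}$, we have $\bar d\le\sqrt2\,d_\delta$, and the two privacy terms agree up to a constant.

The upper bounds of Theorems 3.4 and 3.5 are proved in Appendix D, and the lower bounds in Appendix E.

## 4 Examples

We now evaluate the rates for common uncertainty sets. For an $f$-divergence ball and $0<p<1$, Jensen's inequality shows that $\varphi(p)$ is the largest $t\le1$ with
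$$p\,f(t/p)+(1-p)\,f\big((1-t)/(1-p)\big)\le\rho.$$
Let $p=d_\delta/(\epsilon n)\le1/2$, and let $q$ denote the likelihood ratio. Theorem 3.4 gives the following rates, each capped at $1$.

| Uncertainty set | Order of $\mathcal E_{\rm emp}$ |
|---|---|
| CVaR: $q\le1/\tau$ | $p/\tau$ |
| $\chi^2$: $\mathbb E(q-1)^2\le\rho$, with $\rho\ge1$ | $\sqrt{\rho p}$ |
| Rényi or Cressie–Read: $(\mathbb Eq^a)^{1/a}\le\rho$, with $a>1$, $\rho\ge2$ | $\rho\,p^{1-1/a}$ |
| KL: $\mathbb E[q\ln q]\le\rho$, with $\rho\ge1$ | $\rho/\ln(1/p)$ |

For CVaR and for $a>2$, the privacy term decays faster than $n^{-1/2}$ when $d$ and $\epsilon$ are fixed. Privacy is then asymptotically free.

For the $\chi^2$ ball, it is never free. The statistical term of Theorem 3.5 falls below a small $\alpha$ at $n\asymp\rho/\alpha^2$, while the privacy term requires $n\asymp(d_\delta/\epsilon)\,\rho/\alpha^2$. If $d\ge\max\{L,\ln^{13}n\}$, the privacy term absorbs all the logarithms, and
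$$\mathcal E_{\rm pop}\asymp\min\left\{1,\Big(\frac{\rho\sqrt{d\ln(1/\delta)}}{\epsilon n}\Big)^{1/2}\right\}.$$

## 5 Concluding Remarks

We determined the cost of privacy in convex distributionally robust learning for every law-invariant uncertainty set. The empirical rate is tight up to universal constants. The population bounds still differ by polylogarithmic factors in the sample size. We have not optimized computation: Algorithm 1 uses $n^2$ subgradients, and the cost of its entropy step depends on how $\mathcal W$ is described. Removing the remaining logarithms and reaching near-linear time are natural next questions.

## References

- Asi, Liu, Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. NeurIPS, 2024.
- Barber, Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.
- Bassily, Guzmán, Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT, 2023.
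- Bassily, Smith, Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
- Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. JOTA, 1973.
- Bun, Dwork, Rothblum, Steinke. Composable and versatile privacy via truncated CDP. STOC, 2018.
- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.
- de Klerk, Laurent. Comparison of Lasserre's measure-based bounds for polynomial optimization to bounds obtained by simulated annealing. Math. Oper. Res., 2018.
- Duchi, Namkoong. Learning models with uniform performance via distributionally robust optimization. Ann. Statist., 2021.
- Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
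- Dwork, Smith, Steinke, Ullman, Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- Feldman, Koren, Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
- Hall, Rinaldo, Wasserman. Differential privacy for functions and functional data. JMLR, 2013.
- Hashimoto, Srivastava, Namkoong, Liang. Fairness without demographics in repeated loss minimization. ICML, 2018.
- Jia, Lan, Zhang. Nearly optimal $L_p$ risk minimization. arXiv:2407.15368, 2024.
- Kalai, Vempala. Simulated annealing for convex optimization. Math. Oper. Res., 2006.
- Kusuoka. On law invariant coherent risk measures. Adv. Math. Econ., 2001.
- Levy, Carmon, Duchi, Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020.
- Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.
- Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
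- Lowy, Baharlouei, Pavan, Razaviyayn, Beirami. A stochastic optimization framework for fair risk minimization. TMLR, 2022.
- Lowy, Gupta, Razaviyayn. Stochastic differentially private and fair learning. ICLR, 2023.
- Mansouri. The privacy price of tail-risk learning: Effective tail sample size in differentially private CVaR optimization. arXiv:2605.16219, 2026.
- McSherry, Talwar. Mechanism design via differential privacy. FOCS, 2007.
- Mironov. Rényi differential privacy. CSF, 2017.
- Nemirovski, Juditsky, Lan, Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.
- Rockafellar, Uryasev. Optimization of conditional value-at-risk. J. Risk, 2000.
- Steinke, Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- Xu, Ding, Ma, Xie, Tao, Slaitane, Wang. Differentially private non-convex distributionally robust optimization. arXiv:2602.16155, 2026.
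- Zhou, Bassily. Differentially private worst-group risk minimization. ICML, 2024.

# Appendix

## A Additional Discussion of Related Work

**Private Robust Learning:** The closest work is Mansouri (2026). It identifies $\epsilon n\tau$ as the effective sample size for private CVaR learning and proves matching bounds for finite classes. We claim no novelty for the CVaR row of Section 4, where the formula of Rockafellar & Uryasev (2000) already gives a Lipschitz problem with one extra variable. Xu et al. (2026) treat nonconvex losses. Zhou & Bassily (2024) treat a fixed collection of known groups.

**(Private) Min-Max Optimization:** Our template comes from Lowy, Gupta & Razaviyayn (2023), who build on the reformulation of Lowy et al. (2022). Their bound depends on the dimension of the auxiliary variable, as do the general convex-concave bounds of Bassily et al. (2023). Gaussian process noise for private functions is due to Hall et al. (2013). Our contribution on this point is the pair of parametrizations under which it applies to both auxiliary gradients with constant variance. The regret argument follows Nemirovski et al. (2009), and the passage to population risk adapts the localization of Feldman et al. (2020).

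**Non-Private DRO and Heavy Tails:** Duchi & Namkoong (2021), Levy et al. (2020), Jia et al. (2024) and Li (2026) study non-private rates. Levy et al. also use Kusuoka's representation to transfer bounds from CVaR. Balancing truncation bias against noise is standard for heavy-tailed private problems, where the exponent $1-1/a$ also arises (Barber & Duchi, 2014; Asi et al., 2024; Lowy, 2026). Those objectives are expectations of fixed losses, whereas our weights depend on the model and on the whole distribution.

## B Proof of Theorem 3.1

For $g\in\mathcal G$, let $\hat g$ be the piecewise linear interpolant of $\min\{g(u),Mu\}$ at $u_0,\dots,u_n$.

For $u\ge p$ we have $g(u)\le\varphi(u)\le Mu$. The cap therefore acts only on $[0,p]$, where it changes $g$ by at most $\varphi(p)$. The capped function is concave, nondecreasing and $M$-Lipschitz, so interpolation lowers it by at most $M/n\le\varphi(p)$. Hence
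$$0\le g-\hat g\le2\varphi(p),\qquad \hat g(u)\le\min\{Mu,\varphi(u)\}. \tag{2}$$

Let $s_j$ be the slope of $\hat g$ on $[u_{j-1},u_j]$, and put $s_0=M$ and $s_{n+1}=0$. Then $w^g_j=(s_j-s_{j+1})/M$ defines a point $w^g\in\Delta$. Comparing slopes gives
$$\hat g(u)=M\sum_jw_j^g\min\{u,u_j\}. \tag{3}$$
Let $\mathcal W$ be the closed convex hull of $\{w^g:g\in\mathcal G\}$.

Fix $Q$ and $\theta$, and let $S(x)=\mathbb P_Q(\ell(\theta,z)>x)$. For $\eta\in[0,1]$,
$$u_j\eta+\mathbb E_Q(\ell(\theta,z)-\eta)_+=\int_0^\eta u_j\,dx+\int_\eta^1S(x)\,dx\ \ge\ \int_0^1\min\{S(x),u_j\}\,dx=:H_j(\theta). \tag{4}$$
Equality holds at the *quantile thresholds*
$$\eta_0=1,\qquad \eta_j=\inf\{x\ge0:S(x)\le u_j\}\quad(j\ge1).$$
These satisfy $S(\eta_j)\le u_j$. They are nonincreasing in $j$, so they equal $\eta(v)$ for some $v\in\Delta$. They also minimize the left side of (4) over all of $\mathbb R$, since that expression is nonincreasing for $\eta\le0$ and nondecreasing for $\eta\ge1$.

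Thus a single $v$ minimizes $F_Q(\theta,\cdot,w)$ for every $w$, and
$$\Phi_Q(\theta)=\max_{w\in\mathcal W}\sum_jw_jH_j(\theta)=\frac1M\sup_{g\in\mathcal G}\int_0^1\hat g(S(x))\,dx. \tag{5}$$
The theorem follows from (1), (2) and (5). ∎

By the corresponding properties of $\psi$, the functions $H_j$ and $\Phi_Q$ are convex and $1$-Lipschitz.

## C Brownian Descent-Ascent: Privacy

Let $D_\alpha$ denote the Rényi divergence of order $\alpha>1$. We begin with the release of a hinge.

**Lemma C.1.** Fix finitely many points $t_i\in[0,1]$, and let $\nu_y$ be the law of $(h_y(t_i)+\sigma B(t_i))_i$. Then $D_\alpha(\nu_y\|\nu_{y'})\le\alpha/(2\sigma^2)$ for all $y,y'\in[0,1]$.

*Proof.* Since $h_y(0)=B(0)=0$, we may assume that the points are $0=t_0<t_1<\cdots$. Take consecutive differences of the released values and divide by $\sqrt{t_i-t_{i-1}}$. This invertible map produces a Gaussian vector with covariance $\sigma^2I$. By Cauchy–Schwarz, the squared distance between the two mean vectors is
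$$\sum_i\frac{\big(\int_{t_{i-1}}^{t_i}(h_y'-h_{y'}')\big)^2}{t_i-t_{i-1}}\le\int_0^1(h_y'-h_{y'}')^2=|y-y'|\le1 .$$
The formula for the Rényi divergence between Gaussians gives the claim. ∎

We use the subsampling theorem for truncated concentrated DP, specialized to one record.

**Lemma C.2 (Bun et al., 2018).** Let $m\ge10$ and $\rho_0\in(0,0.1]$ satisfy $\ln m\ge3\rho_0(2+\log_2(1/\rho_0))$. Suppose that a mechanism acting on one record satisfies $D_\alpha\le\alpha\rho_0$ for all $\alpha>1$ and all pairs of records. Apply it to a uniformly random record of a data set of size $m$. Then, on data sets differing in one record, $D_\alpha\le13\alpha\rho_0/m^2$ for all $1<\alpha<\ln m/(4\rho_0)$.

*Proof of Theorem 3.2.* We show that the whole sequence $(G_t,a_t,b_t)_{t\le T}$ is private. The output is a function of this sequence.

Given the earlier releases, the quantities $\theta_t,v_t,w_t,\eta_j,W_k$ are fixed. The record enters only through $q\nabla\ell$, which has norm at most $1$, and through the two hinges $h_x$ and $h_q$. The three noises are independent. By Lemma C.1, step 3 satisfies $D_\alpha\le\alpha\rho_0$ with
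$$\rho_0=\frac{4+1+1}{2\sigma^2}=\frac{3\epsilon^2}{256L}.$$

Since $\rho_0\le3/256$ and $m\ge10$, Lemma C.2 applies. Take $\alpha=1+2L/\epsilon$, which satisfies $\alpha\le3L/\epsilon<\ln m/(4\rho_0)$. Adaptive composition over $T=m^2$ steps gives $D_\alpha\le13\alpha\rho_0\le\epsilon/2$. A bound $D_\alpha\le c$ implies $(c+L/(\alpha-1),\delta)$-DP (Mironov, 2017), and here $L/(\alpha-1)=\epsilon/2$. ∎

## D Brownian Descent-Ascent: Utility

### D.1 Proof of Theorem 3.3

The first lemma shows that step 3 computes unbiased gradients.

**Lemma D.1.** Without noise, $a_t=\nabla_w\psi$ and $(G_t,b_t)$ is a subgradient of $\psi$ in $(\theta,v)$, both evaluated at $(\theta_t,v_t,w_t;z)$.

*Proof.* The first claim holds because $h_x(1-\eta_j)=(x-\eta_j)_+$.

For the second, let $c_j=\mathbf 1\{x>\eta_j\}$. For all $\theta'$ and $\eta_j'$,
$$(\ell(\theta',z)-\eta_j')_+\ge(x-\eta_j)_++c_j\langle\nabla\ell(\theta_t,z),\theta'-\theta_t\rangle-c_j(\eta_j'-\eta_j).$$
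Hence $\psi$ has a subgradient with $\theta$-component $q\nabla\ell$ and $v_k$-component $\sum_{j\le k}w_{t,j}(u_j-c_j)$. It remains to show that
$$\sum_{j\le k}w_{t,j}c_j=(W_k-1+q)_+=h_q(W_k).$$
The sequence $c_j$ is nondecreasing in $j$. If $c_k=1$, then $c_j=1$ for all $j>k$, so the left side equals $q-(1-W_k)$, which is therefore nonnegative. If $c_k=0$, then the left side is $0$ and $q\le1-W_k$. The identity holds in both cases. ∎

Next we give a standard regret bound. It allows arbitrary correlation between the coordinates of the noise.

**Lemma D.2.** Let $\mathcal K\subseteq\Delta$ be compact and convex. Let $y_t$ be random vectors whose conditional means $\bar y_t$, given the past, lie in $[-1,1]^{n+1}$. Suppose that each coordinate of $y_t-\bar y_t$ is conditionally sub-Gaussian with variance proxy $\sigma^2+1$. Let $\pi_t$ maximize $\operatorname{Ent}(\pi)+\beta\sum_{s<t}\langle y_s,\pi\rangle$ over $\mathcal K$. With the parameters of Algorithm 1,
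$$\mathbb E\max_{\pi\in\mathcal K}\frac1T\sum_t\langle\bar y_t,\pi-\pi_t\rangle\le\frac{4\sigma\sqrt{\ln(n+1)}}m .$$

*Proof.* Let $V_t$ be the maximum value in the definition of $\pi_t$. The Pythagorean inequality for relative entropy (Csiszár, 1975) gives, for every $\pi\in\mathcal K$,
$$\operatorname{Ent}(\pi)+\beta\sum_{s<t}\langle y_s,\pi\rangle\le V_t-\mathrm{KL}(\pi\|\pi_t).$$
Adding $\beta\langle y_t,\pi\rangle$ and maximizing over $\pi$ yields $V_{t+1}\le V_t+\ln\sum_j\pi_{t,j}e^{\beta y_{t,j}}$.

By Jensen's inequality and then Hoeffding's lemma, the conditional mean of this logarithm is at most
$$\ln\sum_j\pi_{t,j}e^{\beta\bar y_{t,j}}+\frac{\beta^2(\sigma^2+1)}2\le\beta\langle\bar y_t,\pi_t\rangle+\frac{\beta^2(\sigma^2+2)}2 .$$
We also have $V_1\le\ln(n+1)$ and $V_{T+1}\ge\beta\max_\pi\sum_t\langle y_t,\pi\rangle$. Replacing $y_t$ by $\bar y_t$ in this last maximum costs at most
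$$\mathbb E\max_j\sum_t(\bar y_{t,j}-y_{t,j})\le\frac{\ln(n+1)}\beta+\frac{\beta T(\sigma^2+1)}2 .$$
The expected total regret is therefore at most $2\ln(n+1)/\beta+2\beta T\sigma^2=4\sigma m\sqrt{\ln(n+1)}$. Divide by $T=m^2$. ∎

*Proof of Theorem 3.3.* Bars denote conditional means given the past. Let $v^*$ attain the minimum in the definition of $\Phi_Z(\theta)$, so that $F_Z(\theta,v^*,w_t)\le\Phi_Z(\theta)$. By Lemma D.1, for every $w\in\mathcal W$,
$$F_Z(\theta_t,v_t,w)-\Phi_Z(\theta)\le\langle\bar a_t,w-w_t\rangle+\langle\bar b_t,v_t-v^*\rangle+\langle\bar G_t,\theta_t-\theta\rangle. \tag{6}$$
Average (6) over $t$ and maximize over $w$. By joint convexity, the left side is then at least $\Phi_Z(\hat\theta)-\Phi_Z(\theta)$.

Each coordinate of $a_t$ or $b_t$ is a variable in $[-1,1]$ plus an independent centered Gaussian of variance at most $\sigma^2$. So Lemma D.2 applies with $y_t=a_t$ and with $y_t=-b_t$. The first two terms on the right contribute at most $8\sigma\sqrt{\ln(n+1)}/m$ in expectation.

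For the third term, strong convexity of the objective in step 4 gives
$$\langle G_t,\theta_{t+1}-\theta\rangle+r(\theta_{t+1})-r(\theta)\le\frac{\kappa T}2\Big(\|\theta-\theta_t\|^2-\|\theta-\theta_{t+1}\|^2-\|\theta_{t+1}-\theta_t\|^2\Big).$$
Add $\langle G_t,\theta_t-\theta_{t+1}\rangle$ to both sides, apply Young's inequality, and sum over $t$. Since $r(\theta_1)=0\le r(\theta_{T+1})$ and $r$ is convex,
$$\frac1T\sum_t\langle G_t,\theta_t-\theta\rangle+r(\hat\theta)-r(\theta)\le\frac\kappa2\|\theta-\theta_1\|^2+\frac1{2\kappa T^2}\sum_t\|G_t\|^2 .$$
Take expectations and use $\mathbb E\|G_t\|^2\le1+d\sigma^2\le2d\sigma^2$. ∎

### D.2 Upper Bound in Theorem 3.4

In low dimension we use the exponential mechanism (McSherry & Talwar, 2007). The utility bound below is known (Kalai & Vempala, 2006; de Klerk & Laurent, 2018), and we include its short proof.

**Lemma D.3.** Let $|Z|=m$, and let $r$ be as in Algorithm 1. Draw $\hat\theta$ from the density on $\Theta$ proportional to $\exp(-\frac{\epsilon m}2(\Phi_Z+r))$. This is $(\epsilon,0)$-DP, and
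$$\mathbb E(\Phi_Z+r)(\hat\theta)-\min(\Phi_Z+r)\le\frac{2d}{\epsilon m}.$$

*Proof.* Since $\psi\in[0,1]$, replacing one record changes $F_Z$, and hence $\Phi_Z$, by at most $1/m$. This gives privacy.

For utility, work in the affine hull of $\Theta$, of dimension $d'\le d$. Translate so that $f=\Phi_Z+r-\min(\Phi_Z+r)$ vanishes at $0\in\Theta$. Then
$$c^{d'}\int_\Theta e^{-cf(\theta)}d\theta=\int_{c\Theta}e^{-cf(y/c)}dy .$$
The right side is nondecreasing in $c$, because $c\Theta$ grows and $cf(y/c)$ is nonincreasing by convexity. Its logarithmic derivative at $c=\epsilon m/2$ is $d'/c-\mathbb Ef(\hat\theta)$, which is therefore nonnegative. ∎

Now take $p=d_\delta/(\epsilon n)\ge1/n$. If $p\ge1$, the upper bound is trivial. Otherwise set $m=n$ and $\lambda=0$.

- If $d\le L$, Lemma D.3 minimizes $\Phi_Z$ to expected accuracy $2p$.
- If $d>L$, then $d\ge\ln(n+1)$. Theorem 3.3 with $\kappa=\sigma\sqrt d/n$ gives expected accuracy $9.5\,\sigma\sqrt d/n=152p$.

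By Theorem 3.1, $\mathcal E_{\rm emp}\le2\varphi(p)+152Mp=154\,\varphi(p)$. ∎

### D.3 Upper Bound in Theorem 3.5

Sampling error is governed by $\Gamma=\max_{w\in\mathcal W}\sum_jw_j\sqrt{u_j}$.

**Lemma D.4.** Let $A=\sup_{p\le u\le1}\varphi(u)/\sqrt u$. Then $M\Gamma\le A\big(1+\frac14\ln\frac1p\big)$.

*Proof.* It suffices to consider $w=w^g$. Extend $\hat g$ by $1$ on $[1,\infty)$, so that (3) still holds. The identity $\int_0^\infty\min\{t,u\}t^{-3/2}dt=4\sqrt u$ gives
$$4M\sum_jw_j^g\sqrt{u_j}=\int_0^\infty\hat g(t)\,t^{-3/2}dt.$$
By (2), the ranges $[0,p]$, $[p,1]$ and $[1,\infty)$ contribute at most $2M\sqrt p\le2A$, $A\ln(1/p)$ and $2\le2A$, respectively. ∎

The next lemma compares the sample with the population at a single point. This is why no factor of $d$ appears.

**Lemma D.5.** Fix $r=\frac\lambda2\|\cdot-\theta_1\|^2$ with $\lambda>0$, and let $\theta^\circ$ minimize $\Phi_P+r$. Let $Z\sim P^m$, and let $\hat\theta\in\Theta$ depend arbitrarily on $Z$. Then
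$$\frac\lambda2\mathbb E\|\hat\theta-\theta^\circ\|^2\le\mathbb E\big[(\Phi_Z+r)(\hat\theta)-(\Phi_Z+r)(\theta^\circ)\big]+\big(3+\ln(n+1)\big)\Big(\frac\Gamma{\sqrt m}+\frac1m\Big).$$

*Proof.* Let $\eta^\circ=\eta(v^\circ)$ be the quantile thresholds of $\ell(\theta^\circ,z)$ under $P$. By (5) and the minimax theorem, there is $w^\circ\in\mathcal W$ such that $F_P(\theta^\circ,v^\circ,w^\circ)=\Phi_P(\theta^\circ)$ and $\theta^\circ$ minimizes $\sum_jw_j^\circ H_j+r$. Hence $(\theta^\circ,\eta^\circ)$ minimizes
$$\sum_jw_j^\circ\big[u_j\eta_j+\mathbb E_P(\ell(\theta,z)-\eta_j)_+\big]+r(\theta)\qquad\text{over }\Theta\times\mathbb R^{n+1}.$$

Extend each loss to a convex $1$-Lipschitz function on $\mathbb R^d$. For finite convex integrands, every subgradient of the expectation is the expectation of a measurable selection of subgradients (Bertsekas, 1973). The optimality conditions therefore provide subgradients $(\zeta_j(z),-c_j(z))$ of $(\ell(\theta,z)-\eta_j)_+$ at $(\theta^\circ,\eta_j^\circ)$ such that:

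- $\|\zeta_j\|\le c_j\le1$;
- $\mathbb E_Pc_j=u_j$ whenever $w_j^\circ>0$;
- $\big\langle\sum_jw_j^\circ\mathbb E_P\zeta_j+\nabla r(\theta^\circ),\ \theta-\theta^\circ\big\rangle\ge0$ for all $\theta\in\Theta$.

Apply the subgradient inequality to each record of $Z$. Using $\Phi_Z(\theta)\ge\min_vF_Z(\theta,v,w^\circ)$, $\|\theta-\theta^\circ\|\le1$ and $|\eta_j(v)-\eta_j^\circ|\le1$, we obtain, simultaneously for all $\theta\in\Theta$,
$$(\Phi_Z+r)(\theta)\ge F_Z(\theta^\circ,v^\circ,w^\circ)+r(\theta^\circ)+\frac\lambda2\|\theta-\theta^\circ\|^2-\xi, \tag{7}$$
where
$$\xi=\sum_jw_j^\circ\Big(\|(\mathbb E_Z-\mathbb E_P)\zeta_j\|+|(\mathbb E_Z-\mathbb E_P)c_j|\Big).$$
When $w_j^\circ>0$, the second moments of $\zeta_j$ and $c_j$ are at most $u_j$. So $\mathbb E\xi\le2\Gamma/\sqrt m$. Also $\mathbb EF_Z(\theta^\circ,v^\circ,w^\circ)=\Phi_P(\theta^\circ)$.

It remains to bound $\mathbb E\Phi_Z(\theta^\circ)$ from above. Let
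$$X_j=\frac{(\mathbb E_Z-\mathbb E_P)(\ell(\theta^\circ,z)-\eta_j^\circ)_+}{\sqrt{u_j/m}+1/m}.$$
This is a sum of independent centered terms, each at most $1$. Its variance is at most $1$, because $\mathbb P_P(\ell(\theta^\circ,z)>\eta_j^\circ)\le u_j$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $\mathbb Ee^{X_j}\le e$. Hence $\mathbb E\max_jX_j\le1+\ln(n+1)$. The maximum is nonnegative, since $X_0=0$. Thus
$$\mathbb E\Phi_Z(\theta^\circ)\le\mathbb E\max_wF_Z(\theta^\circ,v^\circ,w)\le\Phi_P(\theta^\circ)+\big(1+\ln(n+1)\big)\Big(\frac\Gamma{\sqrt m}+\frac1m\Big).$$
Combine this with the expectation of (7) at $\theta=\hat\theta$. ∎

We can now prove the upper bound. Let $\tilde n=n/\ln^7n$ and $p=\max\{1/\tilde n,\ \bar d/(\epsilon n)\}$. The claim is trivial if $p\ge1$, so assume $p<1$. This forces $n>10^9$. Set
$$K=\lceil2\log_2n\rceil,\qquad\lambda_k=2^kp,\qquad n_k=\Big\lfloor\frac n3\Big(\frac1{k^2}+\frac1K\Big)\Big\rfloor .$$
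Then $n_k\ge10$ and $\sum_{k=1}^Kn_k\le n$.

**Algorithm and privacy.** Split the data into disjoint blocks of sizes $n_1,\dots,n_K$, and fix $\theta^{(0)}\in\Theta$. Phase $k$ computes $\theta^{(k)}$ from block $k$, with center $\theta_1=\theta^{(k-1)}$ and $\lambda=\lambda_k$. If $\bar d=d\ln^2n$, every phase uses Lemma D.3. Otherwise, phase $k$ uses Algorithm 1 with $\kappa=\lambda_k/2$. Each record is read in at most one phase, so the output $\theta^{(K)}$ is $(\epsilon,\delta)$-DP.

**Convergence.** Let $\theta_0^\circ$ minimize $\Phi_P$. For $k\ge1$, let $\theta_k^\circ$ minimize $\Phi_P+\frac{\lambda_k}2\|\cdot-\theta^{(k-1)}\|^2$. Write
$$e_k=\frac{\lambda_k}2\mathbb E\|\theta^{(k)}-\theta_k^\circ\|^2,\qquad f_k=\frac{\lambda_k}2\mathbb E\|\theta_k^\circ-\theta^{(k-1)}\|^2 .$$
Condition on the earlier phases and combine Lemma D.5 with Lemma D.3 or Theorem 3.3. This gives
$$e_k\le f_k/2+U_k+C_k. \tag{8}$$
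Here $C_k=(3+\ln(n+1))(\Gamma/\sqrt{n_k}+1/n_k)$, and in the two cases respectively
$$U_k=\frac{2d}{\epsilon n_k}\qquad\text{or}\qquad U_k=\frac{2d\sigma^2}{\lambda_kn_k^2}+\frac{8\sigma\sqrt{\ln(n+1)}}{n_k}.$$

Comparing $\theta_k^\circ$ with $\theta_{k-1}^\circ$ in the objective of phase $k$ gives
$$\mathbb E\Phi_P(\theta_k^\circ)+f_k\le\mathbb E\Phi_P(\theta_{k-1}^\circ)+2e_{k-1}. \tag{9}$$
Since $\Phi_P$ is $1$-Lipschitz and $x\le\lambda_Kx^2+1/(4\lambda_K)$,
$$\mathbb E\Phi_P(\theta^{(K)})\le\mathbb E\Phi_P(\theta_K^\circ)+2e_K+\frac1{4\lambda_K}. \tag{10}$$
Sum (9) over $k$, add (10), and substitute (8). The terms $f_k$ cancel. Since $2e_0\le p$ and $1/\lambda_K\le1/(n^2p)\le p$,
$$\mathbb E\Phi_P(\theta^{(K)})-\min\Phi_P\le2p+2\sum_{k=1}^K(U_k+C_k).$$

The block sizes satisfy
$$\sum_k\frac1{n_k}\lesssim\frac{K^2}n,\qquad\sum_k\frac1{\sqrt{n_k}}\lesssim\frac{K^{3/2}}{\sqrt n},\qquad\sum_k\frac1{\lambda_kn_k^2}\lesssim\frac1{pn^2}\sum_k\frac{k^4}{2^k}\lesssim\frac1{pn^2}.$$
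By the choice of $p$, it follows that $\sum_kU_k\lesssim p$ in both cases, and that $\sum_kC_k\lesssim p+\Gamma\ln^{5/2}n/\sqrt n$.

Because $p\ge1/\tilde n$, Lemma D.4 gives $M\Gamma\lesssim\sqrt{\tilde n}\operatorname{stat}(\tilde n)\ln n$. Theorem 3.1 now yields
$$\mathbb ER_P(\theta^{(K)})-\min R_P\lesssim\varphi(p)+\operatorname{stat}(\tilde n).$$
Finally, $\varphi(p)\le\varphi(\bar d/(\epsilon n))+\varphi(1/\tilde n)$ and $\varphi(1/\tilde n)\le\operatorname{stat}(\tilde n)$. ∎

## E Lower Bounds

### E.1 The Privacy Term

We show that both $\mathcal E_{\rm emp}$ and $\mathcal E_{\rm pop}$ are $\gtrsim\varphi(d_\delta/(\epsilon n))$. The tools are fingerprinting (Bun et al., 2014; Dwork et al., 2015), padding (Bassily et al., 2014) and replication (Steinke & Ullman, 2016). A robust risk may behave like a mean or like a maximum. We therefore compare the learner's *average* loss with a comparator's *largest* loss.

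Let $\bot$ be a record with zero loss. Given records $z_1,\dots,z_k$ and an integer $m$ with $km\le n$, let $Q$ put mass $m/n$ on each $z_i$ and the remaining mass on $\bot$. The learner receives $N_i$ copies of $z_i$, padded with $\bot$:

- For $\mathcal E_{\rm emp}$, take $N_i=m$. Then $Q$ is the empirical distribution.
- For $\mathcal E_{\rm pop}$, draw $n$ records from $Q$ by drawing their indices independently. Then $N_i\sim\mathrm{Bin}(n,m/n)$.

In both cases the indices are independent of the values $z_i$. Since $\epsilon\le1$,
$$\mathbb Ee^{\epsilon N_i}\le e^{2\epsilon m},\qquad\mathbb E[N_ie^{\epsilon N_i}]\le3me^{2\epsilon m}. \tag{11}$$
By group privacy, changing $N$ records gives the inequality of Definition 2.1 with parameters $(N\epsilon,\ Ne^{N\epsilon}\delta)$.

Put $p_0=km/n$. The survival function $S$ of the loss under $Q$ is at most $p_0$, so concavity gives $g(p_0)S/p_0\le g(S)\le g(p_0)\mathbf 1\{S>0\}$. Integrating,
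$$\varphi(p_0)\,\frac1k\sum_i\ell(\theta,z_i)\ \le\ R_Q(\theta)\ \le\ \varphi(p_0)\max_i\ell(\theta,z_i). \tag{12}$$
Let $\Theta$ be the ball of radius $1/2$ centered at the origin.

**Case 1: $d<10^4$ or $n<10^4$.** Here $\varphi(d_\delta/(\epsilon n))\le10^4\varphi(1/(\epsilon n))$, so it suffices to prove a bound of order $\varphi(1/(\epsilon n))$.

Take $k=1$ and $m=\min\{\lfloor1/\epsilon\rfloor,n\}$. Let $z_1=b\in\{\pm1\}$ have loss $\frac12-b\langle\theta,\mathbf e\rangle$, for a fixed unit vector $\mathbf e$. By (12), the excess risk is $\varphi(m/n)$ times this loss. The losses for $b=1$ and $b=-1$ sum to one at every $\theta$. Given the indices, group privacy therefore shows that the learner's two expected losses sum to at least $e^{-\epsilon N_1}-N_1\delta$.

By Jensen's inequality, the mean of this quantity is at least $e^{-1}-1/n\ge1/4$. So one of the two instances has excess risk at least $\varphi(m/n)/8\gtrsim\varphi(1/(\epsilon n))$.

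**Case 2: $d,n\ge10^4$.** Set
$$\tau=\max\{1,\,10^{-4}\min\{d,L\}\},\qquad m=\min\{\lfloor\tau/\epsilon\rfloor,\,n\},\qquad k=\min\{\lfloor0.01\sqrt{d/\tau}\rfloor,\,\lfloor n/m\rfloor\}.$$
Then $k,m\ge1$, $\epsilon m\le\tau$, and $\frac14\min\{n,10^{-4}d_\delta/\epsilon\}\le km\le n$.

Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw $z_1,\dots,z_k\in\{\pm1\}^d$ independently, with independent coordinates and mean $\mu$. Use the loss $\ell(\theta,z)=\frac12-\langle\theta,z\rangle/\sqrt d$.

*The comparator.* Each $\langle\mu,z_i\rangle/d$ has mean $1/3$ and variance at most $1/d$. The expected largest deviation over $i\le k$ is thus at most $\sqrt{k/d}\le0.01$. Taking $\theta=\mu/(2\sqrt d)$ in (12) gives
$$\mathbb E\min R_Q\le\varphi(p_0)\big(\tfrac13+0.005\big). \tag{13}$$

*The learner.* Let $\hat\theta$ be the output, and put $Y_i=\langle\hat\theta,z_i-\mu\rangle\le\sqrt d$. For each coordinate $c$, differentiating the likelihood gives
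$$(1-\mu_c^2)\,\partial_{\mu_c}\mathbb E[\hat\theta_c\mid\mu]=\mathbb E\Big[\hat\theta_c\sum_i(z_{i,c}-\mu_c)\,\Big|\,\mu\Big].$$
Integrating by parts in $\mu_c$ and summing over $c$ yields
$$\sum_i\mathbb EY_i=2\,\mathbb E\langle\hat\theta,\mu\rangle. \tag{14}$$

Let $\theta'$ be the output when the copies of $z_i$ are replaced by $\bot$. Given $\mu$ and the indices, $\theta'$ is independent of $z_i$ and has norm at most $1/2$. Hoeffding's inequality bounds the conditional probability of $\langle\theta',z_i-\mu\rangle>y$ by $e^{-2y^2}$ for $y\ge0$. Group privacy and (11) then give
$$\mathbb P(Y_i>y)\le e^{2\tau-2y^2}+3m\delta e^{2\tau}.$$
Integrate over $[0,\sqrt d]$, using the bound $1$ for $y\le\sqrt\tau$. This gives $\mathbb EY_i\le2\sqrt\tau+3m\delta e^{2\tau}\sqrt d$. By (14),
$$\frac1{k\sqrt d}\sum_i\mathbb E\langle\hat\theta,z_i\rangle=\Big(\frac12+\frac1k\Big)\frac{\sum_i\mathbb EY_i}{\sqrt d}\le3k\sqrt{\frac\tau d}+4.5\,n\delta e^{2\tau}\le0.04 .$$
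The last step uses $k\sqrt{\tau/d}\le0.01$ and $n\delta e^{2\tau}\le e^2n\,\delta^{0.9998}\le e^2n^{-0.99}$.

By (12), $\mathbb ER_Q(\hat\theta)\ge0.46\,\varphi(p_0)$. Together with (13), this shows that the expected excess risk is at least $0.1\,\varphi(p_0)\gtrsim\varphi(d_\delta/(\epsilon n))$. Some realization of $z_1,\dots,z_k$ attains at least this average. This completes the proof of Theorem 3.4. ∎

### E.2 The Statistical Term

We show that $\mathcal E_{\rm pop}\gtrsim\operatorname{stat}(n)$ by a two-point argument in the style of Duchi & Namkoong (2021).

Fix $u\in[1/n,1]$ and write $u=\sin^2\gamma$ with $0<\gamma\le\frac\pi2\sqrt u$. Divide $[0,\gamma]$ into $\lceil4\sqrt{nu}\rceil\le5\sqrt{nu}$ equal intervals. Since $\varphi(0)=0$, one of these intervals $[\gamma_0,\gamma_1]$ satisfies
$$\omega:=\varphi(\sin^2\gamma_1)-\varphi(\sin^2\gamma_0)\ge\frac{\varphi(u)}{5\sqrt{nu}},\qquad\gamma_1-\gamma_0\le\frac\pi{8\sqrt n}.$$
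Let $P_b=\mathrm{Bernoulli}(\sin^2\gamma_b)$ for $b\in\{0,1\}$. The Hellinger affinity of $P_0$ and $P_1$ is $\cos(\gamma_1-\gamma_0)$, so
$$\mathrm{TV}(P_0^n,P_1^n)\le\sqrt{1-\cos^{2n}(\gamma_1-\gamma_0)}\le\pi/8<1/2.$$

Take $\Theta=[0,1]$, viewed as a segment in $\mathbb R^d$. Use the loss $\ell(\theta,z)=\theta c+(1-\theta)z$, where $c$ is the midpoint of $\varphi(\sin^2\gamma_0)$ and $\varphi(\sin^2\gamma_1)$. By (1),
$$R_{P_b}(\theta)=\theta c+(1-\theta)\varphi(\sin^2\gamma_b).$$
The excess risk is $\theta\omega/2$ under $P_0$ and $(1-\theta)\omega/2$ under $P_1$. For any learner, the two expected excess risks sum to at least $\frac\omega2(1-\mathrm{TV}(P_0^n,P_1^n))\ge\omega/4$.

Hence $\mathcal E_{\rm pop}\ge\varphi(u)/(40\sqrt{nu})$. Taking the supremum over $u$ and combining with Appendix E.1 completes the proof of Theorem 3.5. ∎
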